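# A Short Proof of the Large-Penalty Limit in Profiled Estimation of Differential Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note gives a short proof of the main theorem of [Hooker 2007]: as the penalty weight grows, the profiled estimate of the parameters of a differential equation converges to the unique parameter whose exact solutions fit best. We assume a continuous model and loss, a bounded set of candidate curves that contains the best-fitting solutions, and a bounded parameter set that is closed or has no equally good parameter on its missing boundary. The original proof relies tacitly on containment and closedness, and we show that the theorem fails if either condition is simply dropped.

## 1 Introduction

The profiling method of [Ramsay *et al.* 2007] estimates the parameter $\theta\in\Theta\subset\mathbb R^p$ in a system

$$\dot x(t)=f(x(t),u(t),t\,|\,\theta),\qquad t\in[0,T], \tag{1}$$

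without solving it. Here $x(t)\in\mathbb R^d$ is the state and $u$ is a known input. A curve $x$ is judged by a loss $l(x)$, typically the negative log likelihood of finitely many observations, and by the penalty

$$P(x|\theta)=\int_0^T\big|\dot x(t)-f(x(t),u(t),t\,|\,\theta)\big|^2\,dt. \tag{2}$$

The *inner optimization* fixes $\theta$ and a weight $\lambda>0$, and finds a curve $x_{\theta,\lambda}$ minimizing $l(x)+\lambda P(x|\theta)$. The *outer optimization* then finds a parameter $\theta(\lambda)$ minimizing $l(x_{\theta,\lambda})$.

Theorem 2.5 of [Hooker 2007] asserts that, for bounded sets of curves and parameters, $\theta(\lambda)$ converges as $\lambda\to\infty$ to the estimate $\theta^*$ obtained by fitting exact solutions of (1). The argument given there, the only one we know for this statement, derives a continuity theorem for minimizers from two lemmas. It then reparametrizes $\lambda$, applies the continuity theorem at both levels, and ends with an $\epsilon$–$\delta$ argument. It also treats closed bounded sets of curves as compact, which in a Sobolev space they need not be.

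The proof below needs no continuity of minimizers. It uses a single inequality at two parameter values. At $\theta(\lambda)$ the inequality shows that the fitted curve nearly solves (1). At $\theta^*$ it shows that this curve fits at least as well as the best exact solution. The Arzelà–Ascoli theorem then finishes the proof.

Comparing with a feasible point and passing to a limit is the classical way to analyze quadratic penalties. Such penalties go back to [Courant 1943], and the finite-dimensional argument can be found in [Nocedal and Wright 2006, Theorem 17.1]. [Balakrishnan 1968] penalized differential equations in this way in optimal control. The classical result concerns minimizers of the penalized criterion, so it does not cover $\theta(\lambda)$, which minimizes the loss alone. This is why we make the comparison twice. The closest later work is [Qi and Zhao 2010], who bound the distance from spline fits to exact solutions for $C^3$ systems and deduce consistency as the sample grows. They also study the inner limit for a fixed parameter and basis. Here, as in Hooker's theorem, the data are fixed and the curves lie in a Sobolev space.

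Hooker's statement omits two conditions that its proof relies on, and it is false without them. We state them as (a) and (b) in Theorem 2.2. Section 3 gives the counterexamples.

## 2 Theorems and Proofs

Let $C$ be the space of continuous curves $[0,T]\to\mathbb R^d$ with the uniform norm. Let $W$ be the Sobolev space of absolutely continuous curves with $\dot x\in L^2$, normed by $\|x\|_W^2=|x(0)|^2+\|\dot x\|_2^2$. Write $F(x,\theta)$ for the function $t\mapsto f(x(t),u(t),t\,|\,\theta)$, so that

$$P(x|\theta)=\|\dot x-F(x,\theta)\|_2^2 .$$

A *solution for* $\theta$ is a curve $x\in W$ with $P(x|\theta)=0$. Throughout, we make two assumptions.

- **(A1)** The loss $l:W\to\mathbb R$ is continuous, and is bounded on bounded sets.
- **(A2)** The map $F:C\times\overline\Theta\to L^2$ is continuous.

These cover the setting of [Hooker 2007]. Any continuous function of finitely many values $x_i(t_{ij})$ satisfies (A1). If $f$ is Lipschitz, $u$ is measurable and (1) has a solution in $W$ for some parameter, then (A2) holds, because

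$$\|F(x,\theta)-F(x',\theta')\|_\infty\le L\big(\|x-x'\|_\infty+|\theta-\theta'|\big).$$

It also holds when $f$ is merely continuous and $u$ is bounded and measurable, by uniform continuity of $f$ on compact sets.

### 2.1 Preliminaries

We use the Arzelà–Ascoli theorem in its usual form: a uniformly bounded, equicontinuous sequence in $C$ has a uniformly convergent subsequence.

**Lemma 2.1.** *Suppose that $(x_k)$ is bounded in $W$, that $\theta_k\to\theta$ in $\overline\Theta$, and that $P(x_k|\theta_k)\to0$. Then a subsequence of $(x_k)$ converges in $W$ to a solution for $\theta$.*

*Proof.* If $\|x_k\|_W\le R$, then $|x_k(0)|\le R$, and Cauchy–Schwarz gives $|x_k(t)-x_k(s)|\le R|t-s|^{1/2}$. So a subsequence converges uniformly to some $x\in C$. Along it, by (A2),

$$\|\dot x_k-F(x,\theta)\|_2\le P(x_k|\theta_k)^{1/2}+\|F(x_k,\theta_k)-F(x,\theta)\|_2\to0 .$$

Passing to the limit in $x_k(t)=x_k(0)+\int_0^t\dot x_k$ shows that $x\in W$ and $\dot x=F(x,\theta)$. The display then gives $x_k\to x$ in $W$. □

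### 2.2 The inner optimization

The next result corresponds to Theorem 2.4 of [Hooker 2007]. The proof of the main theorem does not use it.

**Theorem 2.1.** *Fix $\theta\in\Theta$ for which a solution exists, and let $\lambda_k\to\infty$. Suppose that $x_k$ minimizes $l(x)+\lambda_kP(x|\theta)$ over $W$ and that $(x_k)$ is bounded. Then every subsequence has a further subsequence converging in $W$ to a minimizer of $l$ among the solutions for $\theta$. If that minimizer is unique, the whole sequence converges to it.*

*Proof.* Every solution $z$ for $\theta$ satisfies $l(x_k)+\lambda_kP(x_k|\theta)\le l(z)$. Since $l(x_k)$ is bounded, $P(x_k|\theta)\to0$. Lemma 2.1, applied to any subsequence, yields a limit $x$ that is a solution, and $l(x)\le l(z)$ by continuity. The last assertion follows. □

Hooker asserts convergence of the whole sequence without assuming this uniqueness. Section 3.3 shows that this can fail.

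### 2.3 The outer optimization

**Theorem 2.2.** *Let $\mathcal X\subset W$ and $\Theta\subset\mathbb R^p$ be bounded, and assume (A1) and (A2). Suppose that for all $\theta\in\Theta$ and $\lambda>0$ there are minimizers*

$$x_{\theta,\lambda}\in\operatorname*{argmin}_{x\in\mathcal X}\ \{l(x)+\lambda P(x|\theta)\},\qquad 
x^*_\theta\in\operatorname*{argmin}_{x\in W:\ P(x|\theta)=0} l(x),\qquad
\theta(\lambda)\in\operatorname*{argmin}_{\theta\in\Theta}\ l(x_{\theta,\lambda}),$$

*and that $l(x^*_\theta)$ has a unique minimizer $\theta^*$ in $\Theta$. Suppose also that*

**(a)** *$x^*_\theta\in\mathcal X$ for every $\theta\in\Theta$;*

**(b)** *$\Theta$ is closed or, more generally, no solution $x$ for a parameter in $\overline\Theta\setminus\Theta$ has $l(x)\le l(x^*_{\theta^*})$.*

*Then*

$$\lim_{\lambda\to\infty}\theta(\lambda)=\theta^*.$$

*Proof.* By (a), $x^*_\theta$ is a candidate in the inner optimization, and its penalty is zero. Hence

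$$l(x_{\theta,\lambda})+\lambda P(x_{\theta,\lambda}|\theta)\le l(x^*_\theta). \tag{3}$$

Put $x_\lambda=x_{\theta(\lambda),\lambda}$ and $M=\sup_{\mathcal X}|l|<\infty$. Taking $\theta=\theta(\lambda)$ in (3) gives

$$P(x_\lambda|\theta(\lambda))\le 2M/\lambda. \tag{4}$$

The definition of $\theta(\lambda)$, followed by (3) at $\theta=\theta^*$, gives

$$l(x_\lambda)\le l(x_{\theta^*,\lambda})\le l(x^*_{\theta^*}). \tag{5}$$

Suppose that $\theta(\lambda_k)\to\bar\theta$ for some $\lambda_k\to\infty$. By (4) and Lemma 2.1, a subsequence of $(x_{\lambda_k})$ converges in $W$ to a solution $x$ for $\bar\theta$. By (5), $l(x)\le l(x^*_{\theta^*})$. So $\bar\theta\in\Theta$ by (b), and

$$l(x^*_{\bar\theta})\le l(x)\le l(x^*_{\theta^*}),$$

which forces $\bar\theta=\theta^*$. Thus the bounded family $\theta(\lambda)$ has $\theta^*$ as its only limit point as $\lambda\to\infty$. □

Of the four minimizers, only $\theta^*$ has to be unique. The others may be selected arbitrarily.

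Neither (a) nor (b) asks for more than the original proof uses. That proof applies to $\Theta$ a lemma stated for closed sets, and closedness gives (b). It also identifies the inner minimum over $\mathcal X$ with the minimum over all of $W$, so that $\mathcal X$ serves only to bound the minimizers. In that situation Theorem 2.1 provides, for each $\theta$, a choice of $x^*_\theta$ in the closure $\overline{\mathcal X}$. Replacing $\mathcal X$ by $\overline{\mathcal X}$ then gives (a), and changes neither $\theta(\lambda)$ nor $\theta^*$.

One might instead read Hooker's statement with $\mathcal X$ closed and $x^*_\theta$ defined as the best solution *within* $\mathcal X$. Then (a) holds by definition, and the same proof applies because the limit $x$ lies in $\mathcal X$.

## 3 Calculations for the counterexamples

Take $T=1$. For a scalar curve $x$ and constants $m>0$ and $y,s\in\mathbb R$, consider

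$$2m\{x(0)^2+(x(1)-y)^2\}+\lambda\int_0^1(\dot x-s)^2dt. \tag{6}$$

Among curves with a given increment $D=x(1)-x(0)$, the unique minimizer is the straight line with $x(0)=(y-D)/2$. For this line, (6) equals $m(D-y)^2+\lambda(D-s)^2$. The optimal increment is therefore $D=(my+\lambda s)/(m+\lambda)$, and the loss term at the optimum is

$$a_m(s-y)^2,\qquad a_m=\frac{m\lambda^2}{(m+\lambda)^2}.$$

The best exact solution of $\dot x=s$ has $D=s$ and loss $m(s-y)^2$.

The first two examples use the Lipschitz system and least squares loss

$$\dot x_1=\dot x_2=|\theta|,\qquad l(x)=2\{x_1(0)^2+(x_1(1)-3)^2\}+4\{x_2(0)^2+x_2(1)^2\}.$$

Its two components are instances of (6), with $(m,y)=(1,3)$ and $(2,0)$. Hence

$$l(x^*_\theta)=(|\theta|-3)^2+2\theta^2=3(|\theta|-1)^2+6. \tag{7}$$

For $|\theta|\le3$, all the optimal lines lie in the closed ball $B$ of radius $5$ about the origin in $W$.

### 3.1 Condition (a) cannot be dropped

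Let $\Theta=[0,3]$ and $\mathcal X=\{x\in B:x_2=0\}$. Both sets are closed and bounded, and (7) gives $\theta^*=1$. The inner minimizer is unique, with $l(x_{\theta,\lambda})=a_1(\theta-3)^2$. So $\theta(\lambda)=3$ for every $\lambda$.

### 3.2 Condition (b) cannot be dropped

Let $\Theta=\{-1\}\cup(1,3]$ and $\mathcal X=B$. Then (a) holds, and (7) gives the unique minimizer $\theta^*=-1$. The inner minimizer is unique, with

$$l(x_{\theta,\lambda})=a_1(|\theta|-3)^2+a_2\theta^2 .$$

The ratio $a_2/a_1=2(\lambda+1)^2/(\lambda+2)^2$ lies in $(1/2,2)$ and tends to $2$. The outer minimizer is therefore unique, and

$$\theta(\lambda)=\frac{3}{1+a_2/a_1}\in(1,2),\qquad \theta(\lambda)\to1\ne\theta^*.$$

### 3.3 The inner minimizers need not converge

Take the scalar equation $\dot x=0$. With $D=x(1)-x(0)$, let

$$l(x)=(D-1)^2+D^2\big(x(0)-\sin(1/D)\big)^2,$$

where the last term is zero at $D=0$. This is a nonnegative continuous function of $x(0)$ and $x(1)$. We have $l+\lambda P\ge(D-1)^2+\lambda D^2$, with equality exactly when $x$ is a straight line and the last term of $l$ vanishes. The right side is smallest at $D=1/(1+\lambda)$, so the unique minimizer over $W$ is

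$$x(t)=\sin(1+\lambda)+\frac{t}{1+\lambda}.$$

These curves are bounded in $W$ but have no limit as $\lambda\to\infty$. Every constant is a best-fitting solution here, so the uniqueness required in the last assertion of Theorem 2.1 fails.
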